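# The exact risk of node regression at bounded degree for strictly log-concave kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of $f(X)$ at an unlabelled vertex of a latent position graph with kernel $\lambda_nk((x-z)/h_n)$, when the expected degree stays bounded. We assume that $h_n=n^{-\gamma}$ with $0<\gamma<1/(d+2)$, that $f$ and the latent density are locally regular, and that the noise is Gaussian. For every known, radial, strictly log-concave $k$ we determine the optimal asymptotic risk, constant included, at every degree above the percolation threshold. The risk is a truncated squared error at scale $h_n$, counted outside the small components. It is attained by combining higher order neighbourhood averages with path counts. For the Gaussian kernel the constant is the mean effective resistance of a Poisson Galton–Watson tree, and every other kernel of the class with the same covariance has a smaller constant. The main step shows that the tail of a branching random walk with such a kernel, seen up to translation, is generated by the barycentres of its subtrees.

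**Contents**

1. Introduction, motivation and notations
2. Barycentres of a branching random walk
3. The barycentres generate the tail
4. Higher order estimators
5. Lower bound
6. Linear averages and effective resistance

## 1 Introduction, motivation and notations

### 1.1 Local averaging on latent position graphs

In nonparametric regression one observes noisy values of a function together with the design points [Tsy08]. In node regression the design points are hidden, and one sees only a random graph which tends to join nearby points. The Graphical Nadaraya Watson (GNW) estimator of [Gjo22] averages the labels of the neighbours of the target vertex. That report distinguishes prediction with known positions of the other vertices from prediction with edges only. It also proposes estimators of higher order, and suggests that path counts carry information about the positions.

When the degree diverges, GNW has the rate of the classical Nadaraya Watson estimator with the same bandwidth [Gjo+24]. When the degree is bounded, GNW averages boundedly many labels and is inconsistent. One must then look far from the target, and the neighbours are as poorly located as the target itself. We ask what the best predictor is in this regime, and what its error is.

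### 1.2 Earlier work

Rates for node regression are given in [Gjo+24], and rates for latent distances in [Ari+18, HJM26], for growing degrees. At bounded degree, [ALS20] and [EMP22] give conditions under which some information about a fixed kernel or about the positions can be recovered.

Exact optimal errors at bounded degree are known for the symmetric block model with two blocks. Mossel, Neeman and Sly [MNS16] reduced that problem to a question on a tree: are noisy observations of a distant generation as useful as exact ones? They answered it for a strong signal, and Yu and Polyanskiy [YP22] in general. With more blocks the answer can be negative [GP23]. We follow the strategy of [MNS16], but the tree question and the construction of the noisy observations need different arguments in a continuous space. We know of no earlier exact risk for node regression with geometric kernels at bounded degree.

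Electrical weights for estimating the root of a tree are classical [Fel85, Eva+00], and Gaussian trees are studied in [MRS13]. Our coupling in Section 3 adapts an idea of Funaki and Spohn [FS97] for convex gradient fields on $\mathbb Z^d$. It uses the factorized Metropolis rule of [MKK14]. Lemma 1 is an expansion of the type studied in [GK17], based on the martingales of [Big92].

### 1.3 Notation, framework and main results

**Notation** We write $E[Z;A]$ for $E[ZI(A)]$. The positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

**Framework** The positions $X=X_0,X_1,\dots,X_n$ are i.i.d. with density $p$ on $\mathbb R^d$. Given the positions, the edge indicators $a(i,j)$ are independent Bernoulli variables with parameters $\lambda_nk((X_i-X_j)/h_n)$. We observe the graph and the labels
$$Y_i=f(X_i)+\epsilon_i,\qquad 1\le i\le n,$$
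where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the rest, and $\sigma>0$. The goal is to predict $f(X)$. Throughout we assume:

- **(A1)** $h_n=n^{-\gamma}$ with $0<\gamma<1/(d+2)$, and $n\lambda_nh_n^d=D$ is constant.
- **(A2)** $p$ is bounded. In a neighbourhood of $p$-almost every point, $p$ is Lipschitz and $f$ is $C^2$.
- **(A3)** $k$ is a radial probability density with identity covariance, and $k(y)\le Ce^{-c|y|}$.

Some results also need strict log-concavity:

- **(LC)** The set $\{k>0\}$ is an open ball or $\mathbb R^d$, and $-\log k$ is strictly convex on it.

After rescaling, (LC) covers the Gaussian, truncated Gaussian, Epanechnikov and biweight kernels, and the logistic kernel $1/(1+e^{|y|-c})$. It does not cover the indicator of a ball.

A vertex at $x$ has expected degree close to $Dp(x)$. A positive fraction of the vertices lie in components of bounded size, and we leave these out. Let $j_n=\lceil\log\log n\rceil$, and let $\mathcal C_n$ be the event that some vertex is at graph distance $j_n$ from vertex $0$. We use the truncated risk
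$$\mathcal R_{n,K}(\hat f)=E\Big[\min\Big\{K,\frac{(\hat f-f(X))^2}{h_n^2}\Big\};\ \mathcal C_n\Big].$$

**The limiting tree** Let $T$ be a Galton–Watson tree with root $o$ and Poisson($\delta$) offspring. Its vertices carry independent uniform tags, counted as part of $T$, which order siblings and remove symmetries. We write $|v|$ for the generation of $v$ and $\mathcal S$ for the event that $T$ is infinite. Put independent increments with density $k$ on the edges, and let $S_v$ be their sum from $o$ to $v$. Define
$$\mathcal F_M=\sigma\big(T,\ S_v-S_w:\ |v|,|w|\ge M\big),\qquad \mathcal F_\infty=\bigcap_M\mathcal F_M.$$
With $v_M$ the first vertex of generation $M$, set
$$\mathsf m_k(\delta)=\lim_{M\to\infty}\frac1dE\big[|S_{v_M}-E(S_{v_M}|\mathcal F_M)|^2;\ \mathcal S\big].$$
This is the error per coordinate of the best translation equivariant estimator of the root from the exact positions of a distant generation [Pit39]. The limit exists by (3) below. We also set
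$$\mathsf r(\delta)=E[R;\ \mathcal S],$$
where $R$ is the effective resistance from $o$ to infinity when every edge has unit resistance. Both functions vanish for $\delta\le1$.

**Main results** Let
$$\mathcal R^*=\int|\nabla f(x)|^2\,\mathsf m_k(Dp(x))\,p(x)\,dx.$$

**Theorem 1 (Exact risk)** Assume (A1)–(A3).

(a) Every sequence of estimators, even one that depends on $f$, $p$ and all other parameters, satisfies
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathcal R_{n,K}(\hat f)\ge\mathcal R^*.$$

(b) Assume also (LC). The estimators $\hat f_\ell$ of Section 4, whose construction uses only $k$, $d$ and $\gamma$, satisfy for every $K$
$$\limsup_{\ell\to\infty}\limsup_{n\to\infty}\mathcal R_{n,K}(\hat f_\ell)\le\mathcal R^*.$$

**Theorem 2 (Effective resistance)** Assume (A1)–(A3). The linear estimators $\hat f^{\rm el}_\ell$ of Section 6, whose construction uses only $d$ and $\gamma$, satisfy for every $K$
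$$\limsup_{\ell\to\infty}\limsup_{n\to\infty}\mathcal R_{n,K}(\hat f^{\rm el}_\ell)\le\int|\nabla f(x)|^2\,\mathsf r(Dp(x))\,p(x)\,dx.$$
For every $\delta>1$ we have $\mathsf m_k(\delta)\le\mathsf r(\delta)\le6$. The equality $\mathsf m_k(\delta)=\mathsf r(\delta)$ holds if and only if $k$ is Gaussian.

The lower bound reveals the exact positions of all distant vertices. What we extract from the graph looks much poorer. Let $L_\ell$ be the set of vertices of generation $\ell$ with infinitely many descendants. For $u\in L_\ell$, let the *barycentre* $\bar S_u$ be the limit, as $m\to\infty$, of the mean position of the descendants of $u$ in generation $m$. Path counts recover the barycentres up to a rigid motion. Put
$$\mathcal G_\ell=\sigma\big(T,\ \bar S_u-\bar S_v:\ u,v\in L_\ell\big),\qquad\mathcal G_\infty=\bigvee_\ell\mathcal G_\ell.$$
The two bounds meet because nothing is lost in passing to barycentres.

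**Theorem 3 (The barycentres generate the tail)** Assume (A3) and (LC), and let $\delta>1$. Conditionally on $\mathcal S$, we have $\mathcal F_\infty=\mathcal G_\infty$ up to null sets.

## 2 Barycentres of a branching random walk

In this section $\delta>1$ and only (A3) is assumed. Lemma 1 constructs the barycentres and shows that their inner products appear in the overlaps of distant generations. Lemma 2 gives a moment bound.

Let $\nu_{u,m}$ be the empirical distribution of the positions of the descendants of $u$ in generation $m$.

**Lemma 1** Fix $\ell\ge0$. Almost surely, for all $u\in L_\ell$, the mean of $\nu_{u,m}$ has a limit $\bar S_u$. Moreover, there are finite random variables $\alpha_u$ and constants $c_m\asymp m^{-d/2}$ such that almost surely, for all $u,v\in L_\ell$,
$$\langle k*\nu_{u,m},k*\nu_{v,m}\rangle_{L^2}=c_m\Big(1+\frac{\langle\bar S_u,\bar S_v\rangle-\alpha_u-\alpha_v+o(1)}{2m}\Big).\tag{1}$$

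*Proof.* Let $\xi$ have density $k$. Its characteristic function $\hat k$ is real on $\mathbb R^d$, square integrable, and analytic near $0$. For complex $t$ near $0$, define
$$W^u_j(t)=(\delta\hat k(t))^{-j}\sum_we^{it\cdot S_w},$$
where $w$ ranges over the descendants $j$ generations below $u$. This is a martingale. The variance formula for Poisson sums gives
$$E|W^o_j(t)-W^o_{j-1}(t)|^2=\Big(\frac{E|e^{it\cdot\xi}|^2}{\delta|\hat k(t)|^2}\Big)^j.$$
The ratio equals $1/\delta$ at $t=0$, so these moments decay geometrically and uniformly on a complex neighbourhood of $0$. By Cauchy's formula, $W^o_j$ converges almost surely and uniformly, with all derivatives, on a smaller neighbourhood. The same holds for each $W^u_j$. By the Kesten–Stigum theorem [LP16], $W^u_\infty(0)>0$ for $u\in L_\ell$.

Put $j=m-\ell$. For real $|t|\le t_0$, with $t_0$ small,
$$\hat\nu_{u,m}(t)=\hat k(t)^j\frac{W^u_j(t)}{W^u_j(0)}=\hat k(t)^j\Big(1+it\cdot s_{u,m}-\tfrac12t^\top Q_{u,m}t+O(|t|^3)\Big).\tag{2}$$
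The vectors $s_{u,m}$ and the real matrices $Q_{u,m}$ converge, and the remainder is uniform in $m$. Since $\nabla\hat k(0)=0$, the vector $s_{u,m}$ is the mean of $\nu_{u,m}$. This proves the first claim.

For real $|t|>t_0$ we have $|\hat k(t)|\le\varrho<1$, and
$$E\Big|\delta^{-j}\sum_{|w|=j}e^{it\cdot S_w}\Big|^2=\sum_{q=0}^j\delta^{-q}\hat k(t)^{2(j-q)}\le(j+1)\max(\varrho^2,\delta^{-1})^j.$$
By Borel–Cantelli, $\int_{|t|>t_0}\hat k^2|\hat\nu_{u,m}|^2$ almost surely decays exponentially.

By Plancherel's formula, the left side of (1) is therefore $(2\pi)^{-d}\int_{|t|\le t_0}\hat k^2\hat\nu_{u,m}\overline{\hat\nu_{v,m}}$, up to an exponentially small term. Let $c_m=(2\pi)^{-d}\int_{|t|\le t_0}\hat k^{2j+2}$. Since $\hat k(t)=1-|t|^2/2+O(|t|^4)$, we have $c_m\asymp m^{-d/2}$. The probability density proportional to $\hat k^{2j+2}$ on $\{|t|\le t_0\}$ has mean zero, covariance $(1+o(1))I/(2m)$ and third absolute moment $O(m^{-3/2})$. Inserting (2) gives (1), with $\alpha_u=\frac12\lim_m\operatorname{tr}Q_{u,m}$. □

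We write $\eta=\bar S_o$.

**Lemma 2** $E[|\eta|^4;\mathcal S]<\infty$.

*Proof.* Let $Z_i$ be the size of generation $i$. Let $w_{v,m}$ be the fraction of generation $m$ that descends from $v$, with $w_{v,m}=0$ if $Z_m=0$. Set $q_{i,m}=\sum_{|v|=i}w_{v,m}^2\le1$. Given $T$, the mean of $\nu_{o,m}$ is a sum of independent centered increments with coefficients $w_{v,m}$. Its fourth moment is at most $C(\sum_{i=1}^mq_{i,m})^2$. By Fatou's lemma it suffices to show that $Eq_{i,m}$, and hence $\|q_{i,m}\|_{L^2}$, decays geometrically in $i$, uniformly in $m$.

Given $Z_i=z>0$, the numbers of descendants in generation $m$, divided by $\delta^{m-i}$, are $z$ independent variables with mean one and bounded second moment. Their sum is below $z/2$ with probability at most $C/z$. Hence $E[q_{i,m}|Z_i=z]\le C/z$.

Let $N_z$ be Poisson($\delta z$). Then $E[z/N_z;N_z>0]\to1/\delta<1$ as $z\to\infty$. Use Jensen's inequality for large $z$, and take $s\in(0,1]$ small for the finitely many other values. This gives
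$$\varrho:=\sup_{z\ge1}E[(z/N_z)^s;N_z>0]<1.$$
Thus $E[Z_i^{-1};Z_i>0]\le E[Z_i^{-s};Z_i>0]\le\varrho^i$. □

Each barycentre is a convex combination of the barycentres of the surviving children, with weights determined by $T$. So the $\mathcal G_\ell$ increase, and $\mathcal G_\infty\subset\mathcal F_\infty$. Also $S_{v_M}-\eta$ is $\mathcal F_M$-measurable. Reverse martingale convergence and rotation invariance give, for every $y\in\mathbb R^d$,
$$E\big[\langle y,\eta-E(\eta|\mathcal F_\infty)\rangle^2;\mathcal S\big]=|y|^2\,\mathsf m_k(\delta).\tag{3}$$

## 3 The barycentres generate the tail

In this section we prove Theorem 3. We take two configurations with the same barycentres and move their vertices with common randomness. The moves preserve the law and the tail of each configuration. Convexity (Lemma 3) forces the configurations together (Lemma 4), so their tails were equal from the start.

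Let $G$ be uniform on the unit ball of $\mathbb R^d$. For $\tau>0$ and $k(y)>0$, define
$$F_\tau(y)=E\Big[G\Big(1-\frac{k(y+\tau G)}{k(y)}\Big)_+\Big].$$
This function is odd. Under (LC), $k$ is a mixture of indicators of centered balls, which gives
$$\int(k(y)-k(y+g))_+\,dy\le C|g|.\tag{4}$$

**Lemma 3** Assume (A3) and (LC). For every $\kappa>0$ there are $c,\tau_0>0$ with the following property. If $\zeta,\zeta'$ both have density $k$ and $P(|\zeta-\zeta'|>\kappa)\ge\kappa$, then
$$E\langle\zeta-\zeta',F_\tau(\zeta)\rangle\ge c\tau\qquad\text{for all }\tau<\tau_0.$$

*Proof.* Let $V=\log(k(0)/k)\ge0$. It is a convex nondecreasing function of $|y|$, and we use the same letter for its radial profile. Let $r_*\le\infty$ be the radius of the support. By (A3), $EV(\zeta)<\infty$. Hence $e(r)=E[V(\zeta);|\zeta|>r]$ tends to $0$ as $r\uparrow r_*$. Fix $r<r_*$.

We first treat $|\zeta|>r$. By symmetry $F_\tau(y)=\varphi(y)y/|y|$, and comparing $G$ with $-G$ shows that $\varphi\ge0$. We have $E\varphi(\zeta)\le C\tau$ by (4), and $\varphi(y)\le V(|y|+\tau)-V(|y|)$. If $|y'|>|y|+\tau$, convexity therefore gives $\varphi(y)(|y'|-|y|)\le\tau V(y')$. In all cases,
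$$\langle y-y',F_\tau(y)\rangle\ge-\varphi(y)(|y'|-|y|)_+\ge-\tau\varphi(y)-\tau V(y')I(|y'|>|y|).$$
Consequently
$$E[\langle\zeta-\zeta',F_\tau(\zeta)\rangle;|\zeta|>r]\ge-C\tau^2-\tau e(r).\tag{5}$$

Next, $V$ is Lipschitz near $\{|y|\le r\}$. On this ball $F_\tau/\tau$ converges, boundedly and almost everywhere, to $E[G\langle G,\nabla V\rangle_+]=c_d\nabla V$, where $c_d>0$. Convexity gives
$$\langle y-y',\nabla V(y)\rangle\ge V(y)-V(y')+J(y,y'),$$
where $J(y,y')=V(y)+V(y')-2V(\frac{y+y'}2)\ge0$. Since $\zeta$ and $\zeta'$ have the same law, $E[V(\zeta)-V(\zeta');|\zeta|\le r]\ge-e(r)$. Together with (5), this yields
$$\tau^{-1}E\langle\zeta-\zeta',F_\tau(\zeta)\rangle\ge c_dE[J(\zeta,\zeta');|\zeta|\le r]-(1+c_d)e(r)-o(1).$$
By Cauchy–Schwarz, the $o(1)$ term, as $\tau\to0$, is uniform over couplings.

Choose $r_0<r_*$ with $P(|\zeta|>r_0)\le\kappa/4$. By strict convexity, $J\ge J_0>0$ on the compact set $\{|y|,|y'|\le r_0,\ |y-y'|\ge\kappa\}$. This set has probability at least $\kappa/2$. For $r\ge r_0$, the first term is thus at least $c_dJ_0\kappa/2$. We conclude by taking $r$ close to $r_*$, and then $\tau_0$ small. □

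For the rest of the section we condition on $\mathcal S$. For adjacent $v,w$, write $\xi_{vw}=S_v-S_w$. The marked tree $(T,\xi)$ is *unimodular*, which means that it obeys the mass transport principle
$$E\sum_v\psi(o,v)=E\sum_v\psi(v,o)$$
for every nonnegative function $\psi$ of the marked tree with two distinguished vertices. Indeed, the Poisson Galton–Watson tree is unimodular, $k$ is symmetric, and $\mathcal S$ does not depend on the root. An equivalent condition is that the degree-biased law, rooted at a uniform edge out of $o$, be invariant under reversal of that edge [AL07].

For every vertex $v$, let $c_v$ be the limit as $j\to\infty$ of the mean position of the vertices at distance $j$ from $v$. Split this sphere according to the ancestor $u$ in generation $|v|+1$. Lemma 1 shows that $c_v$ exists and is the average of the $\bar S_u$, $u\in L_{|v|+1}$, with weights proportional to $\delta^{-\operatorname{dist}(u,v)}W^u_\infty(0)$. Hence all differences $c_v-c_w$ are $\mathcal G_\infty$-measurable. The vectors $\eta_v(\xi)=c_v-S_v$ do not depend on the choice of root, and $\eta_o=\eta$.

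Call a random triple $(T,\xi,\xi')$ *admissible* if

- it is unimodular;
- $(T,\xi)$ and $(T,\xi')$ both have the original law;
- all differences $c_v-c_w$ agree in the two configurations.

For such a triple set $\Delta_v=\eta_v(\xi')-\eta_v(\xi)$. Then
$$\Delta_v-\Delta_w=\xi_{vw}-\xi'_{vw},\qquad\|\Delta_o\|_{L^4}\le2\|\eta\|_{L^4}<\infty.\tag{6}$$
The pair of increments $(\zeta,\zeta')$ on a typical edge is defined by
$$E\psi(\zeta,\zeta')=\frac{E\sum_{w\sim o}\psi(\xi_{ow},\xi'_{ow})}{E\deg(o)}.$$
Both of its marginals have density $k$.

**Lemma 4** Assume (A3) and (LC). Let $\Phi$ be $\mathcal F_\infty$-measurable and let $\kappa>0$. For every admissible triple there is another admissible triple with the same law of $(\Phi(T,\xi),\Phi(T,\xi'))$ and with $P(|\zeta-\zeta'|>\kappa)<\kappa$.

*Proof.* We define a move of size $\tau$. A fair coin selects one of the two parity classes of $T$, whose vertices are called active. Each active $v$ draws an independent copy $G_v$ of $G$ and proposes to move by $\tau G_v$. An incident edge $vw$ vetoes the proposal if
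$$U_{vw}\,k(\xi_{vw})>k(\xi_{vw}+\tau G_v),$$
where the $U_{vw}$ are independent and uniform on $[0,1]$. The vertex moves if no edge vetoes. Both configurations use the same coin and the same $G_v$ and $U_{vw}$. The rule does not refer to the root, so it preserves unimodularity.

*The move preserves the law of each configuration.* Consider $\xi$ alone, and measure positions from a fixed inactive vertex. Let $\mathcal I$ be generated by $T$, the coin and the positions of the inactive vertices. The stars of the active vertices partition the edges. So, given $\mathcal I$, the active positions are independent, with densities proportional to $\prod_{w\sim v}k(s-S_w)$. The product of this density at $s$ and the probability of accepting a move to $s'$ is proportional to
$$\prod_{w\sim v}\min\{k(s-S_w),k(s'-S_w)\}.$$
This is symmetric in $s$ and $s'$, and so is the proposal. The conditional law is therefore preserved.

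*The move preserves $\Phi$ and every $c_v$.* Given $\mathcal I$, these variables are tail functions of the independent active positions. By Kolmogorov's zero-one law they are almost surely functions of $\mathcal I$, which the move leaves unchanged.

The new triple is thus admissible. If $v$ is active and $I_v,I'_v$ indicate acceptance in the two configurations, then $\Delta_v$ becomes
$$\Delta_v^+=\Delta_v+\tau G_v(I_v-I_v').$$
If $v$ is inactive, then $\Delta_v^+=\Delta_v$.

*The move decreases $E|\Delta_o|^2$.* Suppose that $o$ is active, and let $B$ be the number of vetoes at $o$ in the first configuration. Given $T$ and $G_o$, the vetoes are independent, and each has probability at most $C\tau$ by (4). The degree of $o$ has all moments. Hence
$$P(I_o=0)\le C\tau,\qquad E(B-1)_+^{4/3}\le E[B(B-1)]\le C\tau^2.$$
By (6) and Hölder's inequality, $E[|\Delta_o|(B-1)_+]\le C\tau^{3/2}$. We also have
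$$I_o=1-B+(B-1)_+,\qquad E[G_oB\mid T,\xi,\xi']=\sum_{w\sim o}F_\tau(\xi_{ow}).$$
The same facts hold for $\xi'$. Since $o$ is active with probability $1/2$,
$$\begin{aligned}E|\Delta_o^+|^2-E|\Delta_o|^2&=-\tau E\sum_{w\sim o}\langle\Delta_o,F_\tau(\xi_{ow})-F_\tau(\xi'_{ow})\rangle+O(\tau^{5/2})\\&=-\frac{\tau E\deg(o)}2\,E\langle\zeta-\zeta',F_\tau(\zeta)-F_\tau(\zeta')\rangle+O(\tau^{5/2}).\end{aligned}$$
In the second line, mass transport and the oddness of $F_\tau$ let us replace $\Delta_o$ by $(\Delta_o-\Delta_w)/2$, and then (6) applies. The remainder is uniform over admissible triples.

Apply Lemma 3 to $(\zeta,\zeta')$ and to $(\zeta',\zeta)$, and fix $\tau$ small. As long as $P(|\zeta-\zeta'|>\kappa)\ge\kappa$, each move decreases $E|\Delta_o|^2$ by at least $c\tau^2$. This quantity is finite and nonnegative, so finitely many moves produce the required triple. □

*Proof of Theorem 3.* Let $\mathcal G'=\sigma(T,\ c_v-c_w:v,w\in T)\subset\mathcal G_\infty$. Take $\xi$ and $\xi'$ to be conditionally independent copies given $\mathcal G'$. Reversal of the root edge preserves the degree-biased law of $(T,\xi)$. It also preserves the conditioning information, which is a marking of $T$ defined without reference to the root. It therefore preserves the conditional product, and the triple is admissible.

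Let $\Phi$ be bounded and $\mathcal F_\infty$-measurable, and put
$$A=E|\Phi(T,\xi)-\Phi(T,\xi')|.$$
The triples given by Lemma 4 have the same value of $A$. In such a triple, call a vertex bad if some incident edge has $|\xi-\xi'|>\kappa$. Then $P(o\text{ is bad})\le C\kappa$. Let $N_r$ be the number of vertices within distance $r$ of $o$. By mass transport, the expected number of bad vertices among them is
$$E[N_r;\ o\text{ is bad}]\le C\|N_r\|_{L^2}\sqrt\kappa.$$

Approximate $\Phi$ within $\varepsilon$ in $L^1$ by a bounded function of $T$ and of the increments within some distance $r$ of $o$, uniformly continuous in those increments. Both configurations have the original law. Letting $\kappa\to0$ therefore gives $A\le2\varepsilon$, and so $A=0$.

Two conditionally independent copies of $\Phi$ are thus equal almost surely. Hence $\Phi$ is $\mathcal G'$-measurable up to a null set. □

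### Remarks

**Remark 1 (The role of convexity)** The proof needs no lower bound on $\delta$ beyond survival. It needs no finite Fisher information either, and $k$ may jump at the boundary of its support. Strict convexity is used only to obtain $J_0>0$ in Lemma 3.

## 4 Higher order estimators

In this section we define $\hat f_\ell$ and prove Theorem 1(b). Lemma 5 compares the graph with the tree. Lemma 6 shows that path counts give the barycentres, and that label averages give the values of $f$ at the barycentres.

### 4.1 Construction

Put $\beta=1-\gamma d$, so that $\lambda_n=Dn^{-\beta}$. By (A1), $\beta>2\gamma$. Fix $b$ with
$$\max(2\gamma,3\beta/4)<b<\beta,$$
and fix $\ell\ge1$. If any step below is undefined, the estimator returns $0$.

1. **Exploration.** Set aside a fixed set $\mathcal H$ of $\lfloor n^{1-\beta/4}\rfloor$ labelled vertices, called probes. Run breadth first search from vertex $0$ among the other vertices. Let $m$ be the first generation with at least $n^b$ vertices.

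2. **Averages.** For $u$ in generation $\ell$, let $B_u$ be the set of its descendants in generation $m$ of the search tree. Let $\hat L=\{u:B_u\neq\emptyset\}$. For $u\in\hat L$, let $\bar Y_u$ be the average label on $B_u$. This is a higher order GNW average along one branch.

3. **Path counts.** For $u,v\in\hat L$, set
$$C_{uv}=\frac1{|B_u||B_v|}\sum_{z\in\mathcal H}\ \sum_{\substack{w\in B_u,\ w'\in B_v\\w\ne w'}}a(w,z)a(z,w').$$
Let $\bar C$ be the average entry of this matrix, and let $\Pi$ be the orthogonal projection onto vectors with zero sum. Define
$$\hat\Gamma=2m\,\Pi(C_{uv})\Pi/\bar C.$$
Choose points $\hat S_u\in\mathbb R^d$ whose Gram matrix is closest to $\hat\Gamma$ in Frobenius norm.

4. **Location of the root.** On the first $j_n$ generations of the search tree, imagine the root at $0$ and independent increments with density $k$. Let $\hat g$ be the resulting joint density of the mean positions of the generation-$j_n$ descendants of the vertices $u\in\hat L$. For a density $g$ on $(\mathbb R^d)^{\hat L}$, Pitman's estimator is
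$$\Psi_g(y)=\frac{\int s\,g((y_u-s)_u)\,ds}{\int g((y_u-s)_u)\,ds}.$$
Put $\hat s=\Psi_{\hat g}((\hat S_u)_u)$.

5. **Prediction.** Fit an affine function to the pairs $(\hat S_u,\bar Y_u)$ by least squares. Its value at $\hat s$ is $\hat f_\ell$.

### 4.2 Analysis

We condition on $X=x$, where $p(x)>0$ and the regularity in (A2) holds. Put $\delta=Dp(x)$, and give vertex $i$ the rescaled position $(X_i-x)/h_n$. Constants may depend on $x$. Fix $b<b_1<b_2<\beta$. Let $J_n=\lfloor b_1\log n/\log\delta\rfloor$ if $\delta>1$, and $J_n=j_n$ otherwise.

**Lemma 5** The search tree and $(T,S)$ can be coupled so that, for some $c>0$, the following holds with high probability for all $j\le J_n$. In either tree, all positions in generation $j$ have norm at most $\log^4n$, and all but $n^{-c}\delta^j$ vertices of generation $j$ are shared with the other tree, with the same ancestors and positions.

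In particular, the first $j_n$ generations coincide with high probability, and $P(\mathcal C_n\triangle\mathcal S)\to0$.

*Proof.* Halt the search if more than $n^{b_2}$ vertices have been found, or if an increment longer than $\log^2n$ appears. When a vertex $v$ is about to be processed, the undiscovered vertices are conditionally i.i.d. Their density is proportional to $p\theta$, where
$$\theta(z)=\prod_{w\text{ already processed}}\big(1-\lambda_nk((X_w-z)/h_n)\big).\tag{7}$$
Before halting, $1-\theta\le Cn^{b_2-\beta}$, and there are $n(1-O(n^{-c}))$ undiscovered vertices. The rescaled children of $v$ thus form a binomial point process with intensity
$$(1+O(n^{-c}))\,Dp(x+h_ns)\,k(s-S_v)\,ds.$$
We have $|p(z)-p(x)|\le C|z-x|$ for all $z$, and $|S_v|\le\log^4n$. So this intensity is within $O(n^{-c})$ in $L^1$ of $\delta k(s-S_v)$. By the Poisson approximation of the binomial law, the children of a shared vertex can be coupled to agree in the two trees with conditional probability $1-O(n^{-c})$. All other offspring in $T$ are sampled afresh.

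Offspring numbers have conditional mean at most $\delta(1+O(n^{-c}))$ and bounded second moments. By Cauchy–Schwarz, a shared vertex has on average $O(n^{-c/2})$ unshared children. The expected number of unshared vertices in generation $j$, before halting, is therefore $O(jn^{-c/2}\delta^j)$. Apply Markov's inequality and a union bound over $j\le J_n$, and decrease $c$.

The expected total size up to generation $J_n$ is $O(n^{b_1})$. A vertex has a long increment with probability at most $Ce^{-c\log^2n}$. Hence halting, or a long increment in $T$, has vanishing probability.

Finally, $\delta^{j_n}$ is at most a power of $\log n$. With high probability, the first $j_n$ generations thus contain no unshared vertex and have no edge to a probe. On that event, $\mathcal C_n$ holds exactly when $T$ reaches generation $j_n$. □

**Lemma 6** Let $\delta>1$. On $\mathcal S$ we have $\hat L=L_\ell$ with high probability, and in probability
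$$\frac{\bar Y_u-f(x)}{h_n}\to\langle\nabla f(x),\bar S_u\rangle,\qquad\hat\Gamma\to\Pi\big(\langle\bar S_u,\bar S_v\rangle\big)_{u,v}\Pi.$$

*Proof.* By Lemma 5 and the Kesten–Stigum theorem, $j_n<m\le J_n$ with high probability. Finite subtrees rooted in generation $\ell$ die before generation $j_n$, while $|B_u|/n^b$ is bounded above and below in probability for $u\in L_\ell$. Thus $\hat L=L_\ell$ with high probability. The empirical distribution of the rescaled positions in $B_u$ is within $O_P(n^{-c})$ of $\nu_{u,m}$ in total variation. Both are supported in the ball of radius $\log^4n$. Since Lemma 1 holds almost surely, it applies at the random index $m$.

The noise is independent of the graph. Taylor's formula gives
$$\bar Y_u=f(x)+h_n\langle\nabla f(x),\bar S_u+o_P(1)\rangle+O_P(h_n^2\log^8n)+O_P(n^{-b/2}).$$
The first limit follows because $b>2\gamma$.

For the second limit, condition on the explored vertices and their positions. Let $N_z$ be the inner double sum in the definition of $C_{uv}$. The variables $N_z$, $z\in\mathcal H$, are i.i.d., and
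$$EN_z=\lambda_n^2h_n^d\,p(x)\,|B_u||B_v|\,\big(\langle k*\nu_{u,m},k*\nu_{v,m}\rangle+O_P(n^{-c})\big).$$
The error term accounts for the variation of $p$, the unshared vertices and the omitted pairs $w=w'$.

Given $X_z$, the number of neighbours of $z$ in $B_u\cup B_v$ is a sum of independent Bernoulli variables. With high probability its mean is at most $Cn^{b_2-\beta}\le1$. Conditioning on two given edges adds at most two neighbours, so $EN_z^2\le C\,EN_z$.

By Lemma 1, the mean of $\sum_zN_z$ is of order $n^{2b-5\beta/4}m^{-d/2}$, which exceeds a positive power of $n$. By Chebyshev's inequality, the relative fluctuation of this sum is $O_P(n^{-c})$. Since $m=O(\log n)$, all these errors are $o_P(1/m)$ relative to $c_m$. Up to a factor independent of $u$ and $v$, (1) gives
$$C_{uv}\propto1+\frac{\langle\bar S_u,\bar S_v\rangle-\alpha_u-\alpha_v+o_P(1)}{2m}.$$
Multiplication by $\Pi$ on both sides removes the terms $1$, $\alpha_u$ and $\alpha_v$. □

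*Proof of Theorem 1(b).* Work on $\mathcal S\cap\{|L_\ell|>d\}$. Given $T$, the vector $(\bar S_u)_{u\in L_\ell}$ has a density $g$, since each coordinate contains its own independent increment. In particular, the barycentres almost surely span $\mathbb R^d$ affinely.

By Lemma 6, after a rigid motion we have $\hat S_u=\bar S_u+o_P(1)$. Since $k$ is radial, $\Psi_{\hat g}$ commutes with rigid motions, so this change does not affect $\hat f_\ell$.

We claim that $\hat s\to\Psi_g((\bar S_u)_u)$ in probability. Given $T$, the densities $\hat g$ are log-concave, as linear images of a log-concave law. They converge weakly to $g$ by Lemma 1. We use two standard facts (see [SHD11]).

- If log-concave densities converge weakly to a density, the limit is log-concave, and the convergence is locally uniform off the boundary of its support.
- If log-concave functions converge almost everywhere to a function with finite positive integral, they are eventually bounded by a common function $Ce^{-c|s|}$.

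Suppose that $y_n\to y$, with $y$ in the interior of the support of $g$. The plane $\{(y_u-s)_u:s\in\mathbb R^d\}$ meets the boundary of this convex support for a null set of $s$. The two facts and dominated convergence give $\Psi_{\hat g}(y_n)\to\Psi_g(y)$. The claim follows by passing to almost surely convergent subsequences.

A change of variables shows that, for any $u_1\in L_\ell$,
$$\Psi_g((\bar S_u)_u)=\bar S_{u_1}-E(\bar S_{u_1}|\mathcal G_\ell)=\eta-E(\eta|\mathcal G_\ell).$$
By Lemma 6, the affine fit to the values $(\bar Y_u-f(x))/h_n$ converges to $s\mapsto\langle\nabla f(x),s\rangle$. Hence
$$\frac{\hat f_\ell-f(x)}{h_n}\to\langle\nabla f(x),\eta-E(\eta|\mathcal G_\ell)\rangle\quad\text{in probability}.$$

The upper limit in $n$ of the risk given $X=x$ is therefore at most
$$E\big[\langle\nabla f(x),\eta-E(\eta|\mathcal G_\ell)\rangle^2;\mathcal S\big]+K\,P(0<|L_\ell|\le d).$$
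Let $\ell\to\infty$. The last probability vanishes, since $|L_\ell|\to\infty$ on $\mathcal S$. By martingale convergence, Theorem 3 and (3), the first term tends to $|\nabla f(x)|^2\mathsf m_k(\delta)$.

If $\delta\le1$, the conditional risk tends to $0$ by Lemma 5. Conditional risks are bounded by $K$, so the reverse Fatou lemma lets us integrate over $x$. □

### Remarks

**Remark 2 (The bandwidth and the noise)** Condition (A1) implies that a ball of radius $h_n$ contains many more than $h_n^{-2}$ labelled points. The noise can then be averaged down to $o(h_n)$, which is why $\sigma$ does not appear in $\mathcal R^*$. Smaller bandwidths, including the case of constant $\lambda_n$, are not treated here.

## 5 Lower bound

We reveal the positions at graph distance $M$ from the target, and show that the rest of the data can be simulated from them.

*Proof of Theorem 1(a).* Fix $K$ and $M$. Run breadth first search in the whole graph, processing the vertices of depth less than $M$. We work on the event that generation $M$ is nonempty, and write $z=X_{v_M}$. Each of the following four changes has total variation cost $o(1)$. In the first three we argue for fixed $X=x$ and then use dominated convergence.

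1. As in Lemma 5, replace the search tree and its rescaled positions by the first $M$ generations of $(T,S)$ with $\delta=Dp(X)$. Delete the non-tree edges that touch a processed vertex. There are $O_P(1)$ candidate pairs, and each is an edge with probability $O(\lambda_n)$.

2. Replace the positions of the undiscovered vertices by an i.i.d. sample from $p$. If $q$ vertices were processed, (7) gives $\int(1-\theta)^2p\le Cq^2\lambda_n^2h_n^d$. The Kullback–Leibler divergence between the two samples is thus at most $Cq^2n\lambda_n^2h_n^d=Cq^2D\lambda_n\to0$.

3. Replace the labels at depth less than $M$ by $f(z)+\epsilon_v$. This shifts $O_P(1)$ Gaussian means by $O_P(h_n)$.

4. Replace the law of $(z,T,S)$, restricted to $M$ generations, by the law under which $z$ has density $p$ and, given $z$, the branching random walk has parameter $Dp(z)$. Here $z=X+h_nS_{v_M}$. The cost vanishes because, for each finite tree $t$, translation acts continuously in $L^1$ on the function $x\mapsto p(x)P_{Dp(x)}(T_{\le M}=t)$.

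After these changes, all observations can be generated from $z$, the tree, the differences $S_v-S_{v_M}$ with $|v|=M$, and independent randomness. Indeed, the remaining edges and labels depend only on the positions at depth $M$ and on the independent sample. The names of the labelled vertices are a uniform random assignment.

By (A2),
$$\frac{\hat f-f(X)}{h_n}=\frac{\hat f-f(z)}{h_n}+\langle\nabla f(z),S_{v_M}\rangle+o_P(1).$$
Extend $(T,S)$ to all generations with fresh randomness. On $\mathcal S$, the difference $S_{v_M}-\eta$ is $\mathcal F_M$-measurable. So the right side has the form $\langle\nabla f(z),\eta\rangle-U+o_P(1)$, where $U$ is a function of $z$, $\mathcal F_M$ and independent randomness.

For a law $\mu$ on $\mathbb R$, let
$$v_K(\mu)=\inf_u\int\min\{K,(y-u)^2\}\,d\mu(y).$$
Let $\mu_{z,M}$ be the conditional law of $\langle\nabla f(z),\eta\rangle$ given $\mathcal F_M$, under the parameter $Dp(z)$. By Lemma 5, the probability that generation $M$ is nonempty but $\mathcal C_n$ fails tends to a number $\varepsilon_M$, and $\varepsilon_M\to0$ as $M\to\infty$. The loss is bounded and Lipschitz, so
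$$\liminf_n\mathcal R_{n,K}(\hat f)\ge\int E_{Dp(z)}[v_K(\mu_{z,M});\mathcal S]\,p(z)\,dz-K\varepsilon_M.$$

By reverse martingale convergence, $\mu_{z,M}$ almost surely converges weakly to the conditional law $\mu_{z,\infty}$ given $\mathcal F_\infty$. The functional $v_K$ is weakly continuous, because its integrands are uniformly bounded and uniformly Lipschitz. We may therefore let $M\to\infty$.

Finally, $v_K(\mu)\uparrow\operatorname{Var}(\mu)$ when the variance is finite: near-minimizers stay bounded as $K\to\infty$, and Fatou's lemma applies. Monotone convergence and (3) give the bound $\mathcal R^*$. □

## 6 Linear averages and effective resistance

In this section we define an estimator which does not use $k$, and we compute the constant for the Gaussian kernel. We refer to [LP16] for electrical networks.

Carry out steps 1 and 2 of Section 4.1. In the search tree, join the vertices of $\hat L$ into one sink and send a unit electric current from the root to that sink. Let $\omega_u$ be the current arriving at $u$. Define
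$$\hat f^{\rm el}_\ell=\sum_{u\in\hat L}\omega_u\bar Y_u.$$

*Proof of Theorem 2.* Fix $\delta>1$ and let $\pi=P(\mathcal S)$.

*The bound on $\mathsf r$.* Given $\mathcal S$, the vertices with infinitely many descendants form a Galton–Watson tree. Its offspring variable $N$ is Poisson($\delta\pi$) conditioned to be positive. The unit flow that splits equally at each vertex has expected energy
$$\sum_{i\ge1}(EN^{-1})^i\le\frac2{P(N\ge2)}.$$
We have $P(N=1)=\delta\pi/(e^{\delta\pi}-1)\le2/(2+\delta\pi)$. Thomson's principle gives $\mathsf r(\delta)\le4/\delta+2\pi\le6$.

*The risk.* Given $X=x$, Lemma 6 shows that on $\mathcal S$ the normalized error converges to
$$\Big\langle\nabla f(x),\ \sum_u\omega_uS_u+\sum_u\omega_u(\bar S_u-S_u)\Big\rangle.$$
Let $R_\ell$ be the resistance from $o$ to $L_\ell$, so that $R_\ell\uparrow R$. Given $T$, the first sum has covariance $R_\ell I$. Given $L_\ell$ and the first $\ell$ generations with their positions, the vectors $\bar S_u-S_u$ are i.i.d. and centered. By Lemma 2 they have a finite covariance $c_\delta I$. The limit therefore has second moment
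$$|\nabla f(x)|^2\,E\Big[R_\ell+c_\delta\sum_u\omega_u^2;\ \mathcal S\Big].$$
The current restricted to the first $\ell-1$ generations is a unit flow to $L_{\ell-1}$. Thus $\sum_u\omega_u^2\le R_\ell-R_{\ell-1}$, and the second moment tends to $|\nabla f(x)|^2\mathsf r(\delta)$. We integrate over $x$ as in Section 4.

*Comparison of the constants.* Orient the edges away from $o$, and let $\xi_e$ be the increment on $e$. Let $i$ be the unit current from $o$ to infinity, and put
$$H=\sum_ei_e\xi_e=\lim_{M\to\infty}\sum_{|v|=M}i_vS_v,$$
where $i_v$ is the current entering $v$. Given $T$, the covariance of $H$ is $RI$. The difference $H-\eta$ is $\mathcal F_\infty$-measurable. By (3),
$$\mathsf m_k(\delta)=\mathsf r(\delta)-\frac1dE\big[|E(H|\mathcal F_\infty)|^2;\mathcal S\big]\le\mathsf r(\delta).\tag{8}$$

*The Gaussian kernel.* Define $H_M$ in the same way from the unit current between $o$ and the whole of generation $M$. Let $R^{(M)}\uparrow R$ be the corresponding resistance. Given $T$, the covariance of $H_M$ with $S_v$ is the voltage drop from $o$ to $v$ times $I$. It equals $R^{(M)}I$ whenever $|v|\ge M$.

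If $k$ is Gaussian, $H_M$ is therefore independent of $\mathcal F_M$ given $T$. Since $H_M-S_{v_M}$ is $\mathcal F_M$-measurable, we obtain $S_{v_M}-E(S_{v_M}|\mathcal F_M)=H_M$. Hence $\mathsf m_k(\delta)=\mathsf r(\delta)$.

*Other kernels.* Suppose that $k$ is not Gaussian. It is radial and has exponential moments, so its first coordinate has a nonzero cumulant $\kappa_q$ of some even order $q\ge4$.

Consider the event that $o$ has exactly two children, both with infinitely many descendants. Let $i^1,i^2$ be the unit currents from $o$ to infinity through the two branches separately, and let $\rho_j=\|i^j\|_2^2$. Then
$$i=\frac{\rho_2i^1+\rho_1i^2}{\rho_1+\rho_2},$$
and $Z=\sum_e(i^1_e-i^2_e)\xi_e$ is $\mathcal F_\infty$-measurable.

Equality in (8) would give $E(H|T,Z)=0$. Given $T$, the joint cumulant of the first coordinate of $H$ and $q-1$ copies of the first coordinate of $Z$ would then vanish. That cumulant is
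$$\kappa_q\,\frac{\rho_2\|i^1\|_q^q-\rho_1\|i^2\|_q^q}{\rho_1+\rho_2}.$$
The two i.i.d. ratios $\|i^j\|_q^q/\|i^j\|_2^2$ would be equal almost surely, and hence equal to a constant.

This constant is less than $1$, because the current eventually splits. But with positive probability a branch consists of one edge followed by a branch with the same law. The extra edge adds $1$ to the numerator and to the denominator, which strictly increases the ratio. This is a contradiction, so $\mathsf m_k(\delta)<\mathsf r(\delta)$. □

### Remarks

**Remark 3 (The price of hidden positions)** Take the Gaussian kernel. A predictor who knew $f$ and the positions of the neighbours could evaluate $f$ at their mean. Its constant would involve $1/\deg(o)$ in place of $R$, and $R>1/\deg(o)$. At bounded degree, hiding the other positions thus leaves the order of the error unchanged but has a strictly positive cost. The resistance to the neighbours is replaced by the resistance to infinity.

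**Remark 4 (Unknown kernels)** By Theorems 1 and 2, the Gaussian kernel is least favourable among the kernels satisfying (A3). The estimators $\hat f^{\rm el}_\ell$ attain this worst-case value, as $\ell\to\infty$, without knowing $k$.

**Remark 5 (Beyond strict log-concavity)** Without (LC), the optimal risk lies between $\mathcal R^*$ and the bound of Theorem 2. We have not proved that $\mathcal R^*$ is attained for the indicator of a ball. The argument of Section 4 needs only log-concavity, so it would suffice to extend Theorem 3 to that kernel.
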